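# Logit Double Oracle: Solving Zero-Sum Games with Nearly as Few Strategies as the Equilibrium Uses

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Oracle methods rest on the belief that a zero-sum game whose Nash equilibrium (NE) has small support can be solved after generating few strategies. Dinh et al. asserted a linear relation between the two numbers for Online Double Oracle, and left a proof open. With exact best responses the relation fails in the worst case. We prove it, up to logarithmic factors, for a new method that samples softmax responses, *Logit Double Oracle* (LDO), and a robust notion of support.

Let $s^\star$ be the least $d$ such that each player has at most $d$ strategies within $1/\sqrt d$ of optimal against the NE. In every game with at most $n$ strategies per player, LDO finds an $\epsilon$-NE from $O(s^\star\log^5 n\,\log(1/\epsilon))$ strategies. If an arbitrary game is perturbed by Gaussian noise of size $\sigma$, LDO finds the **exact** NE from $O(s\,\sigma^{-2}\log^7 n)$ strategies, where $s$ is the ordinary support size. Both bounds hold with high probability. LDO runs in polynomial time and can be carried out by two uncoupled no-regret players.

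## 1 Introduction

Many zero-sum games are too large to hand to a linear programming (LP) solver, although their equilibria use few strategies. Double Oracle (DO) [16] and Policy Space Response Oracles (PSRO) [13] are designed for this situation. Each player keeps a pool of strategies and enlarges it by responding to a mixture over the opponent's pool. The dominant cost is the number $k$ of strategies generated.

Online Double Oracle (ODO) [8] made this scheme *rational*, meaning that each player has a regret guarantee against any opponent. Its regret is $O(\sqrt{Tk\log k})$. The appeal of the bound comes from the assertion, supported in [8] by experiments, that $k$ is linear in the support size $s$ of the NE. Remark 1 of [8] poses bounding $k$ as an open problem for the whole family of methods.

There are two obstacles. **First**, exact best responses can be led through the entire game even when $s=1$ [12, 21]. **Second**, sampling softmax responses avoids this trap, but the known bound is then $O(\epsilon^{-2}\log n)$ strategies for accuracy $\epsilon$ [9, 11]. That bound ignores $s$ and diverges as $\epsilon\to0$. The difficulty is that a strategy with tiny equilibrium probability can look useless at every approximate equilibrium that the solver visits.

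*Table 1. Solvers for games with at most $n$ strategies per player. $\tilde O$ hides powers of $\log n$.*

| Method | Games | Output | Strategies generated | Polynomial time |
|---|---|---|---|---|
| DO [16] | all | exact NE | $\Omega(n)$ possible with $s=1$ | ✓ |
| ODO [8] | all | $\epsilon$-NE | $\Omega(n)$ possible with $s=1$ | in $n$ and $1/\epsilon$ |
| Sampled multiplicative weights [9, 11] | all | $\epsilon$-NE | $\tilde O(\epsilon^{-2})$ | in $n$ and $1/\epsilon$ |
| Gradient methods [1] | perturbed | $\epsilon$-NE | all | ✓ |
| Maiti et al. [14] | all | exact NE | reads $\tilde O(ns^5)$ entries | exponential in $s$ |
| **LDO** | all | $\epsilon$-NE | $\tilde O(s^\star\log(1/\epsilon))$ | ✓ |
| **LDO** | perturbed | exact NE | $\tilde O(s/\sigma^2)$ | ✓ |

We overcome both obstacles by measuring progress through the equilibrium probability still missing from the pools. Our central result is that $\tilde O(s^\star)$ sampled responses halve any upper bound on this missing mass, *however small it already is* (Theorem 3). This gives linear convergence in every game (Theorem 4). We then show that noise forces $s^\star=O(s\sigma^{-2}\log n)$, so that $k$ is nearly linear in $s$ (Theorem 7). Finally, the method can be made rational while increasing $k$ by only a constant factor (Theorem 9).

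## 2 Related Work

Later analyses of ODO, such as Virtual Double Oracle [20], improve the regret as a function of $k$ but do not bound $k$. Zhang and Sandholm [21] give games with a pure NE on which DO needs $\Omega(n)$ iterations. Hazan and Koren [12] prove a $\tilde\Omega(\sqrt n)$ lower bound for all algorithms based on best responses. Dziwoki and Horčík [9] therefore study the oracle used here, and obtain the rate of Grigoriadis and Khachiyan [11].

The closest result on exact solutions is by Maiti, Boczar, Jamieson and Ratliff [14]. They find all equilibria from $\tilde O(ns^5)$ entries, where $s$ counts the strategies used by any equilibrium, by searching a matrix indexed by all candidate supports. Their bound needs no noise, and it can be better than ours when $s^\star\gg s$. In perturbed games LDO reads $\tilde O(ns/\sigma^2)$ entries in polynomial time. Clarkson's algorithm [6] also solves a large LP through small ones, but it needs one of the two dimensions to be small. In the smoothed model [19], Anagnostides and Sandholm [1] show that gradient methods need $\mathrm{poly}(n,1/\sigma)\log(1/\epsilon)$ passes over the full matrix.

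We borrow several ideas. Our learners combine logit fictitious play [10] with optimistic predictions [17]. Repeatedly halving an upper bound on part of an unknown solution is in the spirit of Chubanov [5]. The stopping test is the meta-solver of Anytime PSRO [15]. That few variables of a random program have small reduced cost is the principle behind core algorithms [2]. A polynomial bound like Lemma 6 is known [1, 18], and we include a short proof. Switching to a safe learner when the opponent leaves a protocol follows [7].

## 3 Notations & Preliminaries

A game is a matrix $A\in[0,1]^{n\times m}$ of losses for the row player, with $m\le n$ and $n\ge3$. We write $\Delta_S$ for the distributions on a set $S$, $e_i$ for a pure strategy, and $H$ for entropy with natural logarithms. The distribution on $S$ proportional to $(e^{z_i})_{i\in S}$ is $\mathrm{sm}_S(z)$.

**Nash Equilibrium.** A pair $(x,y)$ is an $\epsilon$-NE if $\max_j(A^\top x)_j-\min_i(Ay)_i\le\epsilon$, and an NE if $\epsilon=0$. Fix any NE $(x^*,y^*)$. Let $v$ be its value and $\mu$ its smallest positive probability.

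We use two classical facts [3] (see also [1]). Almost every matrix has a unique NE. When the NE is unique, both supports have the same size $s$, and every strategy outside them is strictly suboptimal against the NE.

**Definition (Robust Support Size).** The *slack* of row $i$ is $\delta_i=(Ay^*)_i-v\geq0$. The slack of column $j$ is $v-(A^\top x^*)_j\geq0$. Let $s^\star$ be the least positive integer $d$ such that at most $d$ rows and at most $d$ columns have slack at most $d^{-1/2}$.

Every $d\geq s^\star$ has the same property, and $s\le s^\star\le n$. If all strategies outside the supports have slack greater than $\gamma$, then $s^\star\le\max\{s,\lceil\gamma^{-2}\rceil\}$.

For pools $P\subseteq[n]$ and $Q\subseteq[m]$, the *missing mass* is
$$\max\Big\{\sum_{i\notin P}x^*_i,\ \sum_{j\notin Q}y^*_j\Big\}.$$

### 3.1 Double Oracle Methods

DO responds to the NE of the subgame $P\times Q$. ODO responds to the opponent's average play in the current time window. The following example of [21] applies to both.

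**Proposition 1.** *There is an $n\times n$ game with $s=1$ and $s^\star\le17$ with the following property. Any method that starts from strategy 1, and adds only exact best responses to mixtures of generated strategies, generates at least $n$ strategies before its pools support a $\frac14$-NE.*

*Proof.* Each player names a number in $[n]$. The larger number wins $2$ if the difference is one, and wins $1$ otherwise. Rescale to $[0,1]$. The NE is $(n,n)$, and all other slacks are at least $\frac14$.

Against a mixture whose largest number is $j$, the number $j+1$ is strictly better than every larger one. So the largest generated number grows in steps of one. Until it reaches $n$, each player can secure $\frac14$ more than the value by naming $n$. ∎

We therefore use **logit responses**. Given a nonnegative vector $z$ supported on generated columns, the row oracle returns a row drawn from $\mathrm{sm}_{[n]}(-Az)$. The column oracle draws from $\mathrm{sm}_{[m]}(A^\top z)$. A logit response is a best response after adding Gumbel noise to the losses [9]. In the feedback model of [8] a player observes its loss vector, so it can draw such responses itself.

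### 3.2 Online Learning

We need a regret bound for logit fictitious play with predictions $h_t$.

**Lemma 2.** *Let $\lambda>0$ and $\ell_t,h_t\in\mathbb R^S$. Put $L_t=\sum_{\tau\le t}\ell_\tau$ and $p_t=\mathrm{sm}_S\big(-(L_{t-1}+h_t)/(\lambda t)\big)$. Then*
$$\sum_{t\le T}\big[\langle p_t,\ell_t\rangle-\lambda H(p_t)\big]\le\min_{p\in\Delta_S}\big[\langle p,L_T\rangle-\lambda TH(p)\big]+\sum_{t\le T}\frac{\|\ell_t-h_t\|_\infty^2}{2\lambda t}.$$

The standard argument is in Appendix A.1.

## 4 Logit Double Oracle

We begin with one time window and then assemble the solver. After that we turn to perturbed games and to opponents who do not cooperate.

### 4.1 A Single Time Window

A window receives a bound $w\in(0,1]$ on the missing mass and a guess $d\le n$ for $s^\star$. Its parameters are
$$\kappa=\frac1{400\sqrt d\,\ln^2n},\qquad\rho=\frac\kappa{48},\qquad N=\Big\lceil\frac{12\ln n}{\rho^2}\Big\rceil,\qquad\lambda=w\kappa,$$
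$$w_0=1-w,\qquad w_2=\frac w{28\ln n},\qquad w_1=w-w_2 .$$
The length $2N=O(d\ln^5n)$ of the window does not depend on $w$.

Each player mixes three components, with weights $w_0,w_1,w_2$. Component 0 lives on the pool. Component 1 is a sharp logit response, and component 2 is a more diffuse one.

> **Algorithm 1: Window$(P,Q,w,d)$**
>
> Set $X=0$ and $Y=0$. For $t=1,\dots,2N$:
>
> 1. Find forecasts $\tilde p\in\Delta_P$ and $\tilde q\in\Delta_Q$ such that
> $$p_t^{(0)}=\mathrm{sm}_P\Big(-\tfrac{w_0}{\lambda t}A(Y+w_0\tilde q)\Big),\qquad q_t^{(0)}=\mathrm{sm}_Q\Big(\tfrac{w_0}{\lambda t}A^\top(X+w_0\tilde p)\Big)$$
> satisfy $\|p_t^{(0)}-\tilde p\|_1\le w$ and $\|q_t^{(0)}-\tilde q\|_1\le w$.
> 2. For $c=1,2$, draw
> $$i_c\sim p_t^{(c)}:=\mathrm{sm}_{[n]}\big(-\tfrac{w_c}{\lambda t}AY\big),\qquad j_c\sim q_t^{(c)}:=\mathrm{sm}_{[m]}\big(\tfrac{w_c}{\lambda t}A^\top X\big).$$
> 3. Put $x_t=w_0p_t^{(0)}+w_1e_{i_1}+w_2e_{i_2}$ and $y_t=w_0q_t^{(0)}+w_1e_{j_1}+w_2e_{j_2}$. Add $x_t$ to $X$ and $y_t$ to $Y$.
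>
> After the last round, add all drawn rows to $P$ and all drawn columns to $Q$.

Step 1 approximately solves an entropy-regularized game on the pools. It generates no strategy and takes polynomial time (Appendix A.3).

**Theorem 3 (Halving the Missing Mass).** *Let $s^\star\le d\le n$, and let $P,Q$ be nonempty pools with missing mass at most $w$. With probability at least $1-8/n^2$, the missing mass after Algorithm 1 is at most $w/2$.*

*Proof idea.* The players solve the game in which only weight $w$ may be placed outside the pools. The NE is still available in that game. Only weight $w$ is sampled, so the error after $N$ rounds is proportional to $w$.

Comparing the average play with the NE then gives two conclusions, and $w$ cancels in both. First, all but $w/4$ of the missing mass lies on near-best responses to the current average. Second, component 2 puts constant probability on the at most $d$ strategies of small slack, so its largest probability is $\Omega(1/d)$. Every near-best response is therefore drawn with probability $\Omega(1/d)$ per round. Appendix A.2 has the complete proof.

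### 4.2 The Full Algorithm

> **Algorithm 2: LDO$(\epsilon,R)$**
>
> Start with one arbitrary strategy in each pool. For $d=1,2,4,\dots$, while $d\le n$:
>
> 1. Run Window$(P,Q,2^{-r},d)$ for $r=0,\dots,R-1$.
> 2. Compute $x\in\arg\min_{x\in\Delta_P}\max_j(A^\top x)_j$ and $y\in\arg\max_{y\in\Delta_Q}\min_i(Ay)_i$. If $(x,y)$ is an $\epsilon$-NE, return it.
>
> If no guess succeeds, generate all strategies and solve the game.

**Theorem 4 (Every Game).** *LDO always returns an $\epsilon$-NE. Suppose that $2^{-R}\le\epsilon/2$, or that $\epsilon=0$ and $2^{-R}<\mu$. Then, with probability at least $1-8R/n^2$, the number of strategies it generates, counted with repetition, is at most*
$$k=O(s^\star R\,\ln^5n).$$
*It reads only the generated rows and columns. It performs $O(nk^2)+\mathrm{poly}(k)$ real operations, including $\exp$ and $\log$, and solves $O(\log n)$ LPs with $O(k)$ variables.*

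The proof is in Appendix A.3.

**Remark 1.** Uniqueness of the NE is not assumed, and no condition number of the equilibrium subgame appears. Small equilibrium probabilities cost only a factor $\log(1/\mu)$. Strategies outside the support may have arbitrarily small slack, provided there are not many of them.

### 4.3 Considering Perturbed Games

The robust support exceeds the support when many unused strategies are almost tied with the used ones. We show that noise prevents this. A *$\sigma$-perturbed game* is
$$A=B+\sigma G,\qquad B\in[\tfrac14,\tfrac34]^{n\times m}\text{ arbitrary},\qquad0<\sigma\le\frac1{32\sqrt{\ln n}},$$
where $G$ has independent standard Gaussian entries. The ranges are only a normalization that keeps $A$ in $[0,1]$ with high probability. Other ranges reduce to these by an affine change of payoffs. The quantities $s$, $s^\star$ and $\mu$ refer to $A$ and are random.

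**Lemma 5.** *With probability $1-O(n^{-2})$, we have $s^\star\le\lceil36\,s\,\sigma^{-2}\ln n\rceil$.*

**Lemma 6.** *With probability $1-O(1/n)$, we have $\mu\geq\sigma n^{-6}$.*

The reason for Lemma 5 is that if many unused strategies were nearly tied, their independent noise would have made one of them profitable.

**Theorem 7 ($k$ Is Nearly Linear in the Support Size).** *Run LDO with $\epsilon=0$ and $R=\lceil8\log_2n\rceil$ on a $\sigma$-perturbed game. It returns the exact NE. With probability $1-O(1/n)$, it generates*
$$k=O\big(s\,\sigma^{-2}\ln^7n\big)$$
*strategies. It needs no knowledge of $B$, $\sigma$ or $s$.*

Appendices B.1–B.3 prove these statements. Since $s\le m$, a constant $B$ gives $k\le m\,\mathrm{polylog}(n)$ in Gaussian random games. This is the counterpart for LDO of the plateau observed in Figure 1 of [8].

Any pool that supports the NE has at least $s$ strategies, so the dependence on $s$ is optimal. Some dependence on $n$ is also unavoidable.

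**Proposition 8.** *Let $n$ be large and $\sigma$ be as above. Consider any algorithm that reads at most $\frac1{10}\ln n$ complete rows and columns. There is a $B$ such that $s=1$ with probability $1-O(n^{-6})$, and the algorithm finds the NE with probability less than $\frac12$.*

See Appendix B.4.

### 4.4 Considering Unknown Opponents

In the repeated game of [8], the row player plays $\pi_t$ and observes only $Ac_t$, where $c_t$ is the opponent's mixed strategy. The column player observes only $A^\top\pi_t$. The row player's regret after $T$ rounds is $\max_i\sum_{t\le T}(\pi_t-e_i)^\top Ac_t$.

**Theorem 9 (Rational LDO).** *There is a learning rule, using only $n$, $R$, the player's own observations and private randomness, with the following properties.*

1. *In every game and against every opponent, its regret is $O(\sqrt{T\ln(nT)})$ for all $T$.*
2. *Suppose both players use it, $A$ has a unique NE and no repeated rows or columns, and $2^{-R}<\mu$. Let $k=s^\star R\ln^5n$. With probability $1-O(R/n^2)$, the players use $O(k)$ pure strategies over the infinite horizon, and they play the exact NE in every round after the first $O(k)$.*

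In perturbed games the second part applies with the bound of Theorem 7. Appendix C gives the rule and the proof.

## 5 Conclusion

In every slightly perturbed zero-sum game, the exact NE can be found after generating a number of strategies nearly linear in its support size, and rational players can do so. Without perturbation, the robust support size plays the same role. This establishes the principle proposed in [8], with logit responses in place of exact ones.

The result does not apply to ODO itself, which fails in the worst case by Proposition 1. We have not optimized constants or logarithms, and we report no experiments. We do not know whether the factor $\sigma^{-2}$ is optimal, or whether exact best responses suffice for a nearly linear bound in perturbed games.

# Supplementary Material

## A Logit Double Oracle

### A.1 Proof of Lemma 2

Let $F_t(L)=\min_{p\in\Delta_S}[\langle p,L\rangle-\lambda tH(p)]$. For $t\geq1$ this equals $-\lambda t\ln\sum_ie^{-L_i/(\lambda t)}$. The minimum defining $F_t(L_{t-1}+h_t)$ is attained at $p_t$, so
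$$F_t(L_{t-1}+h_t)\geq F_{t-1}(L_{t-1})+\langle p_t,h_t\rangle-\lambda H(p_t).$$
By Hoeffding's lemma,
$$F_t(L_t)-F_t(L_{t-1}+h_t)=-\lambda t\ln\mathbb E_{i\sim p_t}e^{-(\ell_t-h_t)_i/(\lambda t)}\geq\langle p_t,\ell_t-h_t\rangle-\frac{\|\ell_t-h_t\|_\infty^2}{2\lambda t}.$$
Add the two inequalities, sum over $t$, and use $F_0(0)=0$. ∎

### A.2 Proof of Theorem 3

Let $\xi_t=\sum_cw_cp_t^{(c)}$ and $\zeta_t=\sum_cw_cq_t^{(c)}$. These are determined before the draws of round $t$, and they are the conditional means of $x_t$ and $y_t$.

**Step 1: sampling errors.** Consider the coordinates of $\sum_{t\le T}A^\top(x_t-\xi_t)$ and of $\sum_{t\le T}A(y_t-\zeta_t)$, together with
$$\sum_{t\le T}(x_t-\xi_t)^\top A\zeta_t\quad\text{and}\quad\sum_{t\le T}\xi_t^\top A(y_t-\zeta_t).$$
These are at most $3n$ martingales with increments in $[-w,w]$. By the maximal form of Azuma's inequality, each exceeds $w\rho N$ in absolute value at some $T\le2N$ with probability at most $2e^{-\rho^2N/4}\le2n^{-3}$. Steps 2–5 take place on the event that none does. This event has probability at least $1-6/n^2$.

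Fix $T$ with $N\le T<2N$. Bars denote averages over $t\le T$. Put $\ell=A\bar y$ and $g=A^\top\bar x$. Then
$$\|A^\top(\bar x-\bar\xi)\|_\infty\le w\rho,\qquad\|A(\bar y-\bar\zeta)\|_\infty\le w\rho,\qquad\Big|\frac1T\sum_{t\le T}\big(\xi_t^\top Ay_t-x_t^\top A\zeta_t\big)\Big|\le2w\rho.\tag{1}$$

**Step 2: regret.** Define
$$\phi=\sum_{c=0}^2\min_p\big[w_c\langle p,\ell\rangle-\lambda H(p)\big],\qquad\psi=\sum_{c=0}^2\max_q\big[w_c\langle q,g\rangle+\lambda H(q)\big].$$
Here $p$ and $q$ range over distributions on the pools for $c=0$, and on all strategies for $c=1,2$. Call the optimizers $\hat p^{(c)}$ and $\hat q^{(c)}$.

Apply Lemma 2 to row component $c$ with losses $w_cAy_t$. For $c=1,2$ the prediction is zero, and its error is at most $w_c$. For $c=0$ the prediction is $w_0^2A\tilde q$. Its error is at most $\|y_t-w_0\tilde q\|_1\le2w$. So the three squared errors sum to at most $5w^2$.

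After division by $T$, the total error term is at most
$$\frac{5w(1+\ln2N)}{2\kappa N}\le w\rho.$$
This holds because $\kappa\rho N\geq576\ln n$, while $2N\le10^{10}n^6$ gives $1+\ln2N\le31\ln n$. The same reasoning applies to the column player. By concavity of $H$,
$$\frac1T\sum_t\xi_t^\top Ay_t\le\phi+\lambda\sum_cH(\bar p^{(c)})+w\rho,\qquad\frac1T\sum_tx_t^\top A\zeta_t\geq\psi-\lambda\sum_cH(\bar q^{(c)})-w\rho.$$
Let $\mathcal H\le6\ln n$ be the sum of these six entropies. With (1) we obtain
$$\psi-\phi\le\lambda\mathcal H+4w\rho.\tag{2}$$

**Step 3: the averages are close to logit responses.** The Gibbs variational identity gives
$$\lambda\,\mathrm{KL}(\bar p^{(c)}\|\hat p^{(c)})=w_c\langle\bar p^{(c)},\ell\rangle-\lambda H(\bar p^{(c)})-\min_p\big[w_c\langle p,\ell\rangle-\lambda H(p)\big],$$
and symmetrically for columns. Hence $\lambda$ times the sum of all six divergences equals
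$$\psi-\phi-\lambda\mathcal H+\big(\bar\xi^\top A\bar y-\bar x^\top A\bar\zeta\big).$$
The term in parentheses is $(\bar\xi-\bar x)^\top A\bar y+\bar x^\top A(\bar y-\bar\zeta)$, which is at most $2w\rho$ by (1). By (2), the whole expression is at most $6w\rho=\lambda/8$. Pinsker's inequality yields
$$\hat p^{(2)}(S)\geq\bar p^{(2)}(S)-\tfrac14\quad\text{for every }S\subseteq[n].\tag{3}$$

**Step 4: comparison with the equilibrium.** Let $\ell_{\min}=\min_i\ell_i$. Evaluate the minima in $\phi$ at pure strategies. Since $x^*$ has mass at most $w$ outside $P$,
$$\phi\le(1-w)\min_{i\in P}\ell_i+w\ell_{\min}\le\langle x^*,\ell\rangle-\sum_{i\notin P}x_i^*(\ell_i-\ell_{\min}).$$
Also $\langle x^*,\ell\rangle\le v$, because $x^*$ is optimal. In the same way $\psi\geq\langle y^*,g\rangle$. By (1),
$$\psi\geq\bar x^\top Ay^*\geq\bar\xi^\top Ay^*-w\rho\geq v+w_2\sum_i\bar p^{(2)}_i\delta_i-w\rho.$$
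Put $\theta=\lambda/w_2=28\kappa\ln n$. Substituting both bounds into (2) gives the key inequality
$$\sum_{i\notin P}x_i^*(\ell_i-\ell_{\min})+w_2\sum_i\bar p_i^{(2)}\delta_i\ \le\ 6\lambda\ln n+5w\rho\ \le\ \frac{w\theta}4.\tag{4}$$
All terms on the left are nonnegative.

**Step 5: missing rows are likely to be drawn.** By (4),
$$\sum_i\bar p_i^{(2)}\delta_i\le7\theta\ln n=196\,\kappa\ln^2n\le\frac1{2\sqrt d}.$$
Let $S=\{i:\delta_i\le d^{-1/2}\}$. Markov's inequality gives $\bar p^{(2)}(S)\geq\frac12$, so $\hat p^{(2)}(S)\geq\frac14$ by (3). Since $d\geq s^\star$, we have $|S|\le d$. The largest coordinate of $\hat p^{(2)}=\mathrm{sm}_{[n]}(-\ell/\theta)$ is therefore at least $1/(4d)$. It follows that every row with $\ell_i\le\ell_{\min}+\theta$ has $\hat p_i^{(2)}\geq1/(4ed)$.

The next round draws from $p_{T+1}^{(2)}=\mathrm{sm}_{[n]}\big(-\frac T{T+1}\ell/\theta\big)$. Since $(T+1)\theta\geq1$, each exponent exceeds the corresponding exponent of $\hat p^{(2)}$ by a number in $[0,1]$. Thus $p^{(2)}_{T+1}\geq\hat p^{(2)}/e$ in every coordinate.

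Call row $i$ *visible* in round $t$ if $p_t^{(2)}(i)\geq1/(30d)$. As $4e^2<30$, every row with $\ell_i\le\ell_{\min}+\theta$ is visible in round $T+1$. By the first sum in (4), the rows outside $P$ that are invisible in round $T+1$ have $x^*$-mass at most $w/4$.

This holds for each of the rounds $N+1,\dots,2N$. By averaging, the rows outside $P$ that are invisible in more than half of these rounds have $x^*$-mass at most $w/2$.

**Step 6: collecting.** Visibility in a round is determined before that round's draws. So, without any conditioning, a given row is visible in at least $N/2$ rounds and never drawn with probability at most $e^{-N/(60d)}\le n^{-3}$.

Steps 3–6 apply symmetrically to columns. A union bound over all rows and columns adds $2/n^2$ to the failure probability of Step 1. Outside these events, the missing mass after the window is at most $w/2$. ∎

### A.3 Proof of Theorem 4

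The output is either checked or obtained by solving the whole game, so it is always an $\epsilon$-NE.

**Number of strategies.** Guess $d$ uses $O(dR\ln^5n)$ draws. If $s^\star>n/2$, the bound holds even when every guess fails. Otherwise the loop contains a guess $d\in[s^\star,2s^\star)$. Suppose it is reached.

At its start the missing mass is at most $1$. By $R$ applications of Theorem 3, the missing mass at its end is at most $2^{-R}$, with probability at least $1-8R/n^2$.

Moving the missing mass of $x^*$ and $y^*$ into the pools changes each payoff by at most $2^{-R}$. So the pair computed in step 2 of Algorithm 2 is a $2^{1-R}$-NE. If $2^{-R}<\mu$, the pools contain both supports, and the pair is an exact NE. In either case LDO stops. Summing over the guesses gives $k=O(s^\star R\ln^5n)$.

**Running time.** Updating $AY$ and $A^\top X$ and sampling take $O(nk)$ operations per round. These operations and the two LPs involve only generated rows and columns.

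For the forecasts, consider the function on $\Delta_P\times\Delta_Q$
$$f(p,q)=w_0^2\,p^\top Aq+w_0\,p^\top AY+w_0\,X^\top Aq-\lambda tH(p)+\lambda tH(q).$$
It has a unique saddle point, which is a fixed point of the two response maps in step 1 of Algorithm 1. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so these maps are $(1/\lambda)$-Lipschitz in $\ell_1$. Any $\tilde p,\tilde q$ within $w\lambda/2$ of the saddle point are therefore valid forecasts.

The two parts of the saddle point minimize $\max_qf(\cdot,q)$ and $-\min_pf(p,\cdot)$. Both functions have closed forms and are $\lambda$-strongly convex. The ellipsoid method finds the forecasts deterministically in $\mathrm{poly}(k,\log(1/\lambda))$ operations. Finally, $\log(1/\lambda)=O(R+\log n)=O(k)$. ∎

## B Perturbed Games

Put $b=4\sqrt{\ln n}$, and let $\mathcal E$ be the event that all entries of $G$ lie in $(-b,b)$. It has probability at least $1-2n^{-6}$. On $\mathcal E$, all entries of $\sigma G$ lie in $(-\frac18,\frac18)$, so $A\in[0,1]^{n\times m}$. Almost surely, $A$ and each of its submatrices have a unique NE.

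### B.1 Proof of Lemma 5

Let $\Phi$ be the standard normal distribution function. We first show that
$$\Phi(z+h)\le2\Phi(z)+\frac1n\qquad\text{for all }z\text{ and }0\le h\le\frac1{6\sqrt{\ln n}}.\tag{5}$$
Put $a=\sqrt{2\ln n}$. The function $\ln\Phi$ is concave. By the Mills ratio bound, its derivative at $-a$ is at most $a+1/a\le2a$. For $z\geq-a$ this gives $\Phi(z+h)\le e^{2ah}\Phi(z)\le2\Phi(z)$. For $z<-a$ it gives $\Phi(z+h)\le2\Phi(-a)\le1/n$.

Fix a set $I$ of $r$ rows and a set $J$ of $r$ columns, and condition on the rows in $I$. Let $y$ be the optimal column strategy of the subgame $I\times J$, and let $u$ be its value. The losses $(Ay)_i$ for $i\notin I$ are independent Gaussians with standard deviation $\sigma\|y\|_2\geq\sigma/\sqrt r$.

Set $\gamma_r=\sigma/(6\sqrt{r\ln n})$ and $\beta=4r\ln n$. Let $W$ count the rows $i\notin I$ with $(Ay)_i\le u+\gamma_r$. Call $(I,J)$ *bad* if $W>7\beta$ and no row outside $I$ has loss below $u$. There are two cases.

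- If $\sum_{i\notin I}\Pr[(Ay)_i<u]\geq\beta$, then no row outside $I$ has loss below $u$ with probability at most $e^{-\beta}$.
- Otherwise (5) gives $\mathbb EW\le2\beta+1\le3\beta$. Then $\Pr[W>7\beta]\le e^{-7\beta}\,\mathbb Ee^W\le e^{3(e-1)\beta-7\beta}\le e^{-\beta}$.

So $(I,J)$ is bad with probability at most $n^{-4r}$. There are at most $n^{2r}$ pairs of size $r$. With probability $1-O(n^{-2})$, no pair of any size is bad.

Now take $I,J$ to be the supports of the NE. Then $y=y^*$ and $u=v$, and no row has loss below $u$. Hence at most $s+28s\ln n$ rows have slack at most $\gamma_s$. The same argument applies to columns. The integer $d=\lceil\gamma_s^{-2}\rceil$ exceeds this count and satisfies $d^{-1/2}\le\gamma_s$. Therefore $s^\star\le d$. ∎

### B.2 Proof of Lemma 6

Let $\alpha=\sigma n^{-5}$ and fix rows $h\ne i$. Let $E$ be the set of matrices in $\mathcal E$ whose NE is unique and satisfies $0<x_i^*\le\alpha x_h^*$.

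For $0\le\tau\le\tau_0:=\sigma/(2nb)$, let $M_\tau$ be the linear map that replaces row $A_h$ by $A_h+\tau(A_h-A_i)$. Its determinant is $(1+\tau)^m\geq1$. On $\mathcal E$ it lowers the logarithm of the Gaussian density by at most
$$n\Big(\frac{\tau b}\sigma+\frac{\tau^2}{2\sigma^2}\Big)\le1.$$
Hence $\Pr[M_\tau E]\geq\Pr[E]/e$.

For $A\in E$, define $x'$ from $x^*$ by
$$x_h'=\frac{x_h^*}{1+\tau},\qquad x_i'=x_i^*+\frac{\tau x_h^*}{1+\tau},$$
leaving the other coordinates unchanged. Then $(M_\tau A)^\top x'=A^\top x^*$. Also $(M_\tau A)y^*=Ay^*$, since rows $h$ and $i$ both have loss $v$. So $(x',y^*)$ is an NE of $M_\tau A$, and
$$x_i'/x_h'=\tau+(1+\tau)x_i^*/x_h^*\in(\tau,\tau+2\alpha].$$

The sets $M_\tau E$ for $\tau=0,2\alpha,4\alpha,\ldots\le\tau_0$ can therefore overlap only in games with several equilibria, which form a null set. There are at least $\tau_0/(2\alpha)$ such sets. Thus $\Pr[E]\le2e\alpha/\tau_0=4eb\,n^{-4}$.

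The same bound holds for pairs of columns. By a union bound, with probability $1-O(1/n)$ every positive equilibrium probability exceeds $\alpha$ times that player's largest one. The largest is at least $1/n$. ∎

### B.3 Proof of Theorem 7

LDO never generates more than $O(nR\ln^5n)$ strategies, counted with repetition. This proves the bound when $\sigma<1/n$.

Otherwise, with probability $1-O(1/n)$, the event $\mathcal E$ and the conclusions of Lemmas 5 and 6 all hold. For each such matrix, $\mu\geq n^{-7}>2^{-R}$ and $s^\star=O(s\sigma^{-2}\ln n)$. Apply Theorem 4 to that matrix. ∎

### B.4 Proof of Proposition 8

Let $r$ be a uniformly random permutation of $[n]$, and put $B_{ij}=\frac12+\frac14\operatorname{sgn}(r_i-r_j)$. On $\mathcal E$, the unique NE has both players choose the index of rank $1$.

Give the algorithm $G$. Whenever it reads row or column $i$, also reveal the ranks of all indices $j$ with $r_j\geq r_i$. This information determines the row or column that was read. The unrevealed indices remain in uniformly random order.

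Let $V$ be one plus the number of unrevealed indices. Reading a revealed index changes nothing. Reading an unrevealed index replaces $V$ by a uniform element $V'$ of $\{1,\dots,V-1\}$. Since $(V-1)!\geq(V/e)^{V-1}$, we have $\mathbb E\ln(V/V')\le1$.

After $\frac1{10}\ln n$ reads, Markov's inequality gives $\Pr[V\le\sqrt n]\le\frac15$. The algorithm therefore succeeds with probability at most
$$\frac15+\frac1{\sqrt n-1}+2n^{-6}<\frac12.$$
Some fixed permutation satisfies the same bound. ∎

## C Rational LDO

### C.1 Proof of Theorem 9

**Announcing strategies.** Group the rounds in pairs. In pair $\tau$, the row player draws a row $h$ from multiplicative weights with rate $\sqrt{8\ln n/\tau}$, run on the loss vectors from the first rounds of earlier pairs. It plays $e_h$ in the first round. In the second round it plays
$$(1-\tau^{-1/2})e_h+\tau^{-1/2}e_i,$$
where $i$ is the next row generated by LDO$(0,R)$. The column player does the same.

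From its two observations, each player recovers the full payoff vector of the strategy that the other has announced. So each can draw its own logit responses, and both know the subgame on the announced strategies. They order the pools by first announcement and recognize repeated strategies by their vectors. The forecasts are computed deterministically from this common subgame. The two players thus carry out the windows of LDO exactly.

**Stopping.** Replace step 2 of Algorithm 2 by the usual DO test. Both players compute the same NE of the subgame $P\times Q$ and announce exact best responses to it. Both can see whether either response is an improvement. If neither is, they play this NE from then on. If all guesses fail, they announce every strategy and solve the game.

The new test succeeds whenever the pools contain both supports. In that case the subgame has value $v$. Let $y$ be optimal in it. All rows outside $P$ have positive slack, so $(1-\eta)y^*+\eta y$ is optimal in the whole game for small $\eta>0$. Uniqueness gives $y=y^*$, and the same argument applies to the row player. So the proof of Theorem 4 still applies.

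**Safeguard.** Let $K$ be a large absolute constant. A player abandons the protocol if its regret after some round $t$ exceeds $K\sqrt{t\ln(nt)}$, or if a recovered vector has an entry outside $[0,1]$. It then starts multiplicative weights afresh, with the decreasing rate above, and plays the resulting mixed strategies forever. That learner has regret $O(\sqrt{T\ln n})$ for all $T$ [4, Theorem 2.3]. Regret grows by at most one per round, so part 1 follows.

**Self-play.** Combine the same regret bound with Azuma's inequality and a union bound over $\tau$. With probability $1-O(n^{-2})$, the regret over the first rounds of pairs $1,\dots,\tau$ is $O(\sqrt{\tau\ln(n\tau)})$ for every $\tau$.

In pair $\tau$, the regret of the second round against any fixed strategy differs from that of the first round by $O(\tau^{-1/2})$. Once the NE is played, regret cannot increase. For large $K$, the safeguard is therefore never triggered on this event.

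By the proof of Theorem 4, with probability $1-O(R/n^2)$ the protocol reaches the NE after $O(k)$ pairs. Each pair uses at most two pure strategies per player, and the NE is supported on announced strategies. This proves part 2. ∎
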